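\documentclass{article}
\usepackage{times,amsmath,amssymb,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Delay Compensation:\\ Recovering Sequential SGD from Stale Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel training feeds stochastic gradient descent (SGD) with stale gradients. Delay compensation tries to make the parallel run behave like the sequential one. We determine how well this can be done on smooth convex losses, and how many gradients it costs. Consider $T$ steps with learning rate $\eta$ on $L$-smooth losses, put $h=\eta L$, and let the delay be $\tau$. With a budget of between $m$ and $m+1$ gradient evaluations per sample, the best achievable squared distance to the sequential iterate, relative to the sum of the squared step lengths, is $(h\min\{1,h\tau\})^m$. This holds up to logarithmic factors for each fixed $m$, for step sizes below an inverse polylogarithm, and for delays from polylogarithmic up to about $\sqrt{T/h}$. Larger delays cannot be compensated within such a budget. Our algorithm uses gradients only. The matching lower bound holds for i.i.d.\ samples, even if workers return derivatives of every order. For all $h\le1$ we also reproduce the whole SGD trajectory to high accuracy with $\tilde O(T)$ gradients in $\tilde O(1+\sqrt{hT})$ parallel rounds.
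\end{abstract}

\section{Introduction}
Each step of SGD starts where the previous one ended. When many workers compute gradients at once, the model has moved by the time a gradient arrives. Asynchronous SGD (ASGD) ignores this. \citet{zheng} proposed to correct the stale gradient by a first-order Taylor term, with the Hessian replaced by the diagonal of the outer product of gradients. The goal of their method, DC-ASGD, is to behave like sequential SGD at the cost of ASGD, and they suggested higher-order terms as the way forward. This raises three questions. How close to sequential SGD can any compensation scheme get? How many extra gradients does it need? Do higher-order terms help?

Most later theory asks a different question, namely how fast the loss can be minimized under delay \citep{arjevani,woodworth18,mishchenko,tyurin}. An optimal minimization method need not output anything close to the SGD iterate. The difference matters whenever the iterate itself is wanted: for its implicit regularization, for reproducibility across cluster sizes, or because SGD is the forward pass of a model, as in test-time training \citep{loo}.

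The closest earlier work computes many iterations at once. \citet{maleki} combine local SGD runs through their Jacobians, which is exact for least squares. Picard iteration \citep{anari,zhou} uses gradients only, but its analyses work with windows of $O(1/(\eta L))$ steps, and need a number of rounds linear in $\eta LT$. Newton-type solvers \citep{gonzalez} use the Jacobians of all steps and rely on stability and regularity of the dynamics. Multigrid in time has been applied to gradient descent by \citet{araujo}. We know of no earlier method that reproduces SGD on general smooth convex losses with near-linear work when $\eta L\tau\gg1$. We also know of no lower bound on the extra work that parallelism requires.

In this paper we answer the three questions for smooth convex losses (Theorem~\ref{main}). Write $h=\eta L$. Each additional gradient per sample multiplies the optimal squared error by
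\[
\theta=h\min\{1,h\tau\},
\]
up to logarithmic factors. In particular, the price stops growing once $\tau$ passes $1/h$, the scale at which ASGD loses stability, and it stays flat up to $\tau\approx\sqrt{T/h}$. Taylor terms of any order do not improve this in the worst case.

The proof has two new components. The first is a parallel solver for the SGD recursion whose total work is near-linear (Theorem~\ref{solver}). The second is a lower bound on total work. It shows that any schedule with few rounds and at most $m+1-\alpha$ queries per sample misses a substantial weight of the dependency chains of length $m+1$.

\section{Problem Setting}
Let $f_0,\dots,f_{T-1}:\mathbb R^d\to\mathbb R$ be convex losses with $L$-Lipschitz gradients, one for each sample or mini-batch. Put $\phi_t=\eta f_t$ and $h=\eta L\le1$. Sequential SGD from a given $w_0$, and its quadratic variation, are
\begin{equation}\label{sgd}
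w_{t+1}=w_t-\nabla\phi_t(w_t),\qquad V=\sum_{t<T}\|w_{t+1}-w_t\|^2 .
\end{equation}
The sample order is arbitrary. Smaller step sizes and added noise can be absorbed into $\phi_t$. If gradients are bounded and $\eta\asymp T^{-1/2}$, then $V=O(1)$.

A \emph{compensation scheme} is a randomized algorithm that runs for $N$ ticks. At each tick it may request $\nabla\phi_t(x)$ for an index $t$ and a point $x$ of its choice. The request at tick $i$ may depend only on the answers to requests from ticks up to $i-\tau-1$. This models $\tau+1$ workers that finish in wall-clock time $N/(\tau+1)$. At the end the scheme outputs $\hat w_T$. We study
\[
\Err(N,\tau)=\inf_{\text{schemes}}\ \sup_{d,\ \phi_0,\dots,\phi_{T-1}}\ \frac{\E\|\hat w_T-w_T\|^2}{V},
\]
where the supremum is over instances with $V>0$. In our lower bounds a request returns the \emph{germ} of $\phi_t$ at $x$, that is, its restriction to an arbitrarily small neighborhood of $x$. The germ determines the whole Taylor expansion.

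A \emph{round} is a batch of requests that depend only on earlier rounds. An algorithm with $W$ requests in $R$ rounds runs in $W+\tau R$ ticks. Conversely, grouping ticks in blocks of $\tau+1$ turns a scheme into an algorithm with at most $N$ requests in $\lceil N/(\tau+1)\rceil$ rounds.

Here is a baseline. In one dimension let $w_0=0$ and $\phi_t(w)=hw^2/2$, and subtract $w$ from the single loss with index $T-\tau-1$. Then $w_T=(1-h)^\tau$ and $V\le2$. ASGD ends at $1$, because its last $\tau$ gradients are zero. DC-ASGD also ends at $1$, because its correction is proportional to the squared stale gradient. So both have worst-case relative error $\Omega(\min\{1,h\tau\}^2)$ on this class. (DC-ASGD was designed for well-specified likelihood models, which this example is not.)

We use the following standard fact \citep[Theorem 2.1.5]{nesterov}. If $\phi$ is convex and $h$-smooth, then
\begin{equation}\label{interp}
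\ip{\nabla\phi(x)}{x-y}\ge\phi(x)-\phi(y)+\tfrac1{2h}\|\nabla\phi(x)-\nabla\phi(y)\|^2 .
\end{equation}
Adding this to the same inequality with $x,y$ exchanged gives
\begin{equation}\label{nonexp}
\|(x-\nabla\phi(x))-(y-\nabla\phi(y))\|^2\le\|x-y\|^2-(\tfrac2h-1)\|\nabla\phi(x)-\nabla\phi(y)\|^2 .
\end{equation}
So gradient steps are nonexpansive. In particular, a run started at $\bar w$ moves at most $t\max_i\|\nabla\phi_i(\bar w)\|$ away from $\bar w$ in $t$ steps.

\section{Delay Compensation using Subsampling and Multilevel Snapshots}
We first reduce compensation to running SGD on surrogate losses, most of which are linear. We then show how to carry out such a run in few rounds.

\subsection{Gradient Decomposition using a Table of Stale Gradients}
Fix a window $I$ of at most $n$ consecutive steps, with first index $t_0$, and an estimate $\bar w$ of $w_{t_0}$. We make passes $j=0,\dots,m$ over the window. Pass $j$ has a table $(c^j_t)_{t\in I}$ of stale gradients and independent coins $B^j_t\sim\mathrm{Bernoulli}(p)$. Its surrogate losses are
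\begin{equation}\label{surr}
\phi^j_t(w)=\frac{B_t^j}{p}\,\phi_t(w)+\Big(1-\frac{B^j_t}{p}\Big)\ip{c^j_t}{w}.
\end{equation}
They are convex and $(h/p)$-smooth. Let $y^j$ be the exact SGD run on these losses from $\bar w$. The tables are $c^0_t=0$ and $c_t^j=\nabla\phi_t(y_t^{j-1})$ for $j\ge1$. This is the control variate of SVRG \citep{svrg}, taken along a trajectory instead of at one point.

\begin{lemma}\label{window}
Let $16h\le p\le1$, $\vartheta=\frac hp\min\{1,hn\}$ and $V_I=\sum_{t\in I}\|w_{t+1}-w_t\|^2$. For every iterate of the window, including its endpoint,
\[
\E\|y^m_t-w_t\|^2\le\|\bar w-w_{t_0}\|^2+\frac{9}{2p}\,\vartheta^mV_I .
\]
\end{lemma}

The inherited error has coefficient one, so windows can be chained. Each table costs one round. However, the runs $y^j$ are still sequential.

\subsection{Parallel Solution of the SGD Recursion}
Consider any convex $h$-smooth losses $\phi_0,\dots,\phi_{n-1}$ and a starting point $\bar w$. We make sweeps $k=1,\dots,K$ and keep snapshots at $J$ time scales. Define
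\[
[k]_0=k,\qquad [k]_\ell=2^{\ell-1}\Big\lfloor\frac{k-1}{2^{\ell-1}}\Big\rfloor,\qquad
\nu_\ell=\frac{2^{J-\ell+3}}{\ell^2},\qquad p_{\ell-1}=\min\Big\{1,\frac{4h}{\nu_\ell}\Big\}\qquad(1\le\ell\le J),
\]
and $\nu=\sum_\ell\nu_\ell$. Draw independent coins $\zeta_{t,\ell}\sim\mathrm{Bernoulli}(p_\ell)$ for $t<n$ and $0\le\ell<J$. The same coins are used in all sweeps. Put $x_t^0=\bar w$, $z_0^k=\bar w$ and $g_t^k=\nabla\phi_t(x_t^k)$. For $k\ge1$ let
\begin{align}
x_t^k&=\frac{1}{1+\nu}\Big(z_t^k+\sum_{\ell=1}^J\nu_\ell\,x_t^{[k]_\ell}\Big),\label{xdef}\\
z_{t+1}^k&=z_t^k-G_t^k,\qquad G_t^k=g_t^{[k]_J}+\sum_{\ell=0}^{J-1}\frac{\zeta_{t,\ell}}{p_\ell}\Big(g_t^{[k]_\ell}-g_t^{[k]_{\ell+1}}\Big).\label{zdef}
\end{align}
A gradient $g_t^k$ is requested only if it occurs in (\ref{zdef}) with a nonzero coin or as the first term. The output is $z^K$.

Three facts make this work. Most steps refresh their gradient rarely, so the work is small. Only steps with $\zeta_{t,0}=1$ need a gradient from the current sweep, so there are few rounds. Finally, $x_t^k$ depends only on the coins of steps before $t$, so $G_t^k$ is conditionally unbiased although the coins are reused.

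\begin{theorem}\label{solver}
Let $h\le1$ and $\Lambda\ge\ln(2n)$. Choose $J=\max\{1,\lceil\log_2\sqrt{hn/\Lambda}\,\rceil\}$ and $K=2^{J+3}\lceil7\Lambda\rceil$. If $w$ is the SGD run from $\bar w$, then
\[
\E\max_{t\le n}\|z_t^K-w_t\|^2\le e^{-2\Lambda}\max_{t<n}\|\nabla\phi_t(\bar w)\|^2 .
\]
In expectation, the method uses $O(\Lambda+\sqrt{hn\Lambda})$ rounds and $O(\Lambda(1+h\ln^3(2n)))$ gradients of each loss. These counts depend only on the coins. Given precomputed scalar coefficients, it needs $O(\ln^2(2n)\ln K)$ vector operations per gradient.
\end{theorem}

The estimator (\ref{zdef}) draws on multilevel Monte Carlo \citep{giles} and nested variance reduction \citep{snvrg}. The pull toward snapshots in (\ref{xdef}) is a multilevel form of the negative momentum of \citet{katyusha}. Pipelining sweeps along diagonals appears in \citet{zhou}.

The solver extends to non-convex losses. Nearby runs may then separate exponentially, so we bound the error made in each step.

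\begin{corollary}\label{nonconvex}
Suppose $-\rho I\preceq\nabla^2f_t\preceq LI$ with $0\le\rho\le L$, and $\|\nabla f_t\|\le G$ everywhere. Let $h=\eta L\le1$, $\varepsilon\in(0,1)$ and $\Lambda=\ln(2T/\varepsilon)$. One can compute $\hat w_0=w_0,\hat w_1,\dots,\hat w_T$ with
\[
\E\max_{t<T}\|\hat w_{t+1}-\hat w_t+\eta\nabla f_t(\hat w_t)\|^2\le(\varepsilon\eta G)^2,
\]
using in expectation $O(T\Lambda(1+h\ln^3(2T)))$ gradients and $O(\Lambda+\sqrt{hT\Lambda}+\eta T\sqrt{L\rho})$ rounds.
\end{corollary}

\section{Multilevel Delay Compensation: Algorithm Description}
Algorithm~\ref{alg} combines the two constructions. Workers only evaluate gradients. The server answers requests to a surrogate with $B^j_t=0$ from the table, so the solver contacts the workers about only a fraction $p$ of the samples. For small $p$, almost the whole budget goes into the $m$ tables.

\begin{algorithm}[h]
\caption{Multilevel delay compensation: parameter server}\label{alg}
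\begin{algorithmic}
\STATE {\bfseries Input:} $w_0$, number of tables $m$, window length $n$, rate $p$, accuracy $\Lambda$.
\STATE $\bar w\leftarrow w_0$.
\FOR{each window $I$ of $n$ steps, in order (the last may be shorter)}
\FOR{$j=0,\dots,m$}
\STATE If $j=0$, set $c_t^0=0$. Otherwise request $c_t^j=\nabla\phi_t(\hat y_t^{j-1})$ for all $t\in I$.
\STATE Run (\ref{xdef})--(\ref{zdef}) from $\bar w$ on the surrogates (\ref{surr}), with fresh coins and smoothness $h/p$. Call the output $\hat y^j$.
\ENDFOR
\STATE Output $\hat w_t=\hat y^m_t$ on this window, and set $\bar w$ to its endpoint.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The server waits for each round to finish. Hence the output does not depend on the order in which answers arrive, and any delays bounded by $\tau$ are allowed. It stores data for one window, of length $\tilde O(\tau+h\tau^2)$ with the parameters below.

\section{Convergence Analysis}
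Let $T\ge2$, let $m\ge0$ be an integer and let $\alpha\in(0,1/2]$. For a sufficiently large absolute constant $C$, put
\[
\theta=h\min\{1,h\tau\},\qquad Q=\frac{C(m+1)^2\ln(2T)}{\alpha},\qquad P=Q^5 .
\]

\begin{theorem}\label{main}
Assume the setting of Section 2.
\begin{enumerate}
\item[(a)] Let $1/T\le h\le1/P$, $1\le\tau\le\sqrt{T/h}\,/P$ and $N\ge(m+\alpha)T$. With suitable parameters, Algorithm~\ref{alg} finishes in $N$ ticks, and for every $t\le T$,
\[
\E\|\hat w_t-w_t\|^2\le P^{m+1}\,\theta^m\,V .
\]
\item[(b)] Let $P\le\tau\le T$ and $N\le(m+1-\alpha)T$. Then
\[
\Err(N,\tau)\ge P^{-(m+1)}\,\theta^m .
\]
\item[(c)] If $\lceil N/(\tau+1)\rceil\le\sqrt{hT}/8$, then $\Err(N,\tau)\ge\sqrt T/4$.
\end{enumerate}
Parts (b) and (c) hold even if requests return germs and the losses are $C^\infty$ and drawn i.i.d.\ from a distribution unknown to the scheme.
\end{theorem}

\textit{Proof Sketch} (complete proofs are in the supplementary material):

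\textit{Step 1:} For (a), we chain Lemma~\ref{window} over the windows. Theorem~\ref{solver} makes the solver's error negligible at a cost of $\alpha T$ ticks.

\textit{Step 2:} For (b), we give every sequence of $m+1$ samples its own hidden directions. SGD moves mass into them when it meets the samples in that order. A scheme can find them only by querying the same samples in strictly increasing rounds.

\textit{Step 3:} With few rounds, the round of the $j$-th query to sample $t$ cannot be increasing in $t$. So most samples have many earlier samples, at some dyadic distance, whose $j$-th query is no earlier than their own. We link $m$ such inversions into chains that cannot be found without an $(m+1)$-st query to their last sample.

Part (c) is a version of the classical chain argument \citep{nesterov,arjevani}, included to show that the range of delays in (a) cannot be extended beyond logarithmic factors.

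\medskip\noindent\textbf{Discussions:}

(1) Take $m=1$ and a small constant $\alpha$. With a fraction $\alpha$ of extra ticks, the relative error is $\tilde O(\theta)$. This improves on the baseline of Section 2 by a factor $\min\{\tau,1/h\}$, up to logarithms. By (b), nothing more can be gained until the budget nearly doubles.

(2) For $h=1$, part (a) does not apply, but Theorem~\ref{solver} does. Relative error $T^{-c}$, for a constant $c>0$, is reached in $O(T\ln^4T)$ ticks for all $\tau\le\sqrt T$. By (b), it needs $\Omega(T\ln T/\ln\ln T)$ ticks once $\tau$ exceeds a fixed power of $\ln T$. So some overhead is unavoidable, though its exact order remains open.

(3) \citet{zheng} argue that the Hessian is close to an outer product of gradients. Suppose this holds uniformly, with error $\rho$, which is stronger than what they assume. Then $\nabla^2f_t\succeq-\rho I$. Corollary~\ref{nonconvex} tolerates delays up to $\min\{\sqrt{T/h},\,1/(\eta\sqrt{L\rho})\}$ at polylogarithmic overhead, without using the outer product at all.

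(4) The hard losses have very high dimension and large third derivatives. Taylor terms may still help under extra structure, as they do for quadratics.

For the standard step size, the theorem gives the exact exponent.

\begin{corollary}
Let $h=T^{-1/2}$, $\tau=\lfloor T^x\rfloor$ and $N=\lfloor cT\rfloor$, where $x$ and $c>0$ are constants and $c$ is not an integer. If $0<x<3/4$, then
\[
\Err(N,\tau)=T^{-\lfloor c\rfloor\max\{1/2,\;1-x\}+o(1)} .
\]
If $x>3/4$, then $\Err(N,\tau)\ge\sqrt T/4$ for large $T$.
\end{corollary}

\section{Conclusion}
We have determined, up to logarithmic factors, how closely a parallel scheme with a given gradient budget can follow sequential SGD on smooth convex losses. Gradients alone achieve the optimum, and they do so far beyond the delays that ASGD tolerates. The results are theoretical: we ran no experiments and did not optimize the logarithmic factors. Open problems include the exact overhead at constant step size, the sharp price for non-convex losses, and adaptive optimizers.

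\small
\normalsize

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Lemma \ref{window} and Its Proof}
Truncating the window does not change the earlier iterates, so it suffices to treat the endpoint. Let $\Delta_t^j=\nabla\phi_t(y_t^j)-c_t^j$ and $S_j=\sum_{t\in I}\E\|\Delta_t^j\|^2$. By (\ref{surr}),
\[
y^j_{t+1}=y^j_t-\nabla\phi_t(y^j_t)+\xi^j_t,\qquad\xi_t^j=(1-B_t^j/p)\,\Delta_t^j .
\]
The vectors $y_t^j$ and $\Delta_t^j$ depend only on coins with time index below $t$. Given those coins, the $\xi_t^j$ are independent across $j$, have mean zero, and have second moment $(1/p-1)\|\Delta_t^j\|^2$.

Let $j\ge1$ and $d_t=y_t^j-y_t^{j-1}$. Since $\Delta_t^j=\nabla\phi_t(y_t^j)-\nabla\phi_t(y_t^{j-1})$, inequality (\ref{nonexp}) gives
\begin{align*}
\E\|d_{t+1}\|^2&\le\E\|d_t\|^2-(\tfrac2h-1)\E\|\Delta_t^j\|^2+(\tfrac1p-1)\big(\E\|\Delta_t^j\|^2+\E\|\Delta_t^{j-1}\|^2\big)\\
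&\le\E\|d_t\|^2-\tfrac1h\E\|\Delta_t^j\|^2+\tfrac1p\E\|\Delta_t^{j-1}\|^2 .
\end{align*}
As $d_{t_0}=0$, summing yields $S_j\le(h/p)S_{j-1}$ and $\E\|d_t\|^2\le S_{j-1}/p$ for all $t$. Since $\|\Delta_t^j\|\le h\|d_t\|$, we also have $S_j\le(h^2n/p)S_{j-1}$. Thus $S_j\le\vartheta S_{j-1}$, and $\vartheta\le1/16$.

Let $\gamma_t=\nabla\phi_t(y_t^m)-\nabla\phi_t(w_t)$ and $\Gamma=\sum_{t\in I}\E\|\gamma_t\|^2$. The same computation for $y^m-w$ gives, at the endpoint $t_1$,
\begin{equation}\label{endw}
\E\|y^m_{t_1}-w_{t_1}\|^2+\Gamma/h\le\|\bar w-w_{t_0}\|^2+\vartheta^mS_0/p .
\end{equation}
Now $\Delta_t^0=\nabla\phi_t(w_t)+\gamma_t-\sum_{j=1}^m\Delta_t^j$. By the triangle inequality, $\sqrt{S_0}\le\sqrt{V_I}+\sqrt\Gamma+\frac13\sqrt{S_0}$, so $S_0\le\frac92(V_I+\Gamma)$. Substitute this into (\ref{endw}). The terms in $\Gamma$ can be dropped because $9/(2p)\le1/h$. \hfill$\Box$

\section{Theorem \ref{solver} and Its Proof}
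\textbf{Accuracy.} Let $\psi_t(x)=\phi_t(x)-\phi_t(w_t)-\ip{\nabla\phi_t(w_t)}{x-w_t}$. This function is nonnegative, convex and $h$-smooth, and it vanishes with its gradient at $w_t$. Fix $t$ and $k\ge1$, and write
\[
x_\ell=x_t^{[k]_\ell},\qquad\gamma_\ell=\nabla\psi_t(x_\ell),\qquad d_\ell=\|\gamma_\ell-\gamma_0\|^2,\qquad e_t=z_t^k-w_t .
\]
By induction on $t$, these depend only on the coins of steps before $t$. Condition on those coins. The sum in (\ref{zdef}) telescopes in expectation, so $G_t^k-\nabla\phi_t(w_t)$ has mean $\gamma_0$. We have $1/p_\ell-1\le\nu_{\ell+1}/(4h)$, $d_0=0$, and $\nu_\ell$ is decreasing. So the variance is
\[
\sum_{\ell=0}^{J-1}\Big(\frac1{p_\ell}-1\Big)\|\gamma_\ell-\gamma_{\ell+1}\|^2\le\sum_{\ell=0}^{J-1}\frac{\nu_{\ell+1}}{2h}(d_\ell+d_{\ell+1})\le\frac1h\sum_{\ell=1}^J\nu_\ell d_\ell .
\]
By (\ref{xdef}), $e_t=(x_0-w_t)+\sum_\ell\nu_\ell(x_0-x_\ell)$. Applying (\ref{interp}) to each term gives
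\[
\ip{\gamma_0}{e_t}\ge\psi_t(x_0)+\frac{\|\gamma_0\|^2}{2h}+\sum_{\ell=1}^J\nu_\ell\Big(\psi_t(x_0)-\psi_t(x_\ell)+\frac{d_\ell}{2h}\Big).
\]
The conditional mean of $\|e_{t+1}\|^2$ is $\|e_t\|^2-2\ip{\gamma_0}{e_t}+\|\gamma_0\|^2$ plus the variance. The terms $d_\ell$ cancel, and $h\le1$, so it is at most
\[
\|e_t\|^2-2(1+\nu)\psi_t(x_0)+2\sum_\ell\nu_\ell\psi_t(x_\ell).
\]
Put $U_t^k=\sum_{i<t}\E\psi_i(x_i^k)$. Summing over steps and using $e_0=0$,
\begin{equation}\label{renew}
\tfrac12\E\|z_t^k-w_t\|^2+(1+\nu)U_t^k\le\sum_{\ell=1}^J\nu_\ell\,U_t^{[k]_\ell}.
\end{equation}

Let $r=2^{-J-3}$. We have $1\le k-[k]_\ell\le2^{\ell-1}$ and $r2^{\ell-1}\le1/16$. Also
\[
\nu\le\sum_\ell\nu_\ell2^{\ell-1}=2^{J+2}\sum_\ell\ell^{-2}<7\cdot2^J .
\]
Since $e^x\le1+1.1x$ on $[0,1/16]$, it follows that $\sum_\ell\nu_\ell e^{r(k-[k]_\ell)}\le\nu+1$. By induction on $k$, the right side of (\ref{renew}) is at most $(1+\nu)e^{-rk}U_t^0$, and $U_t^k\le e^{-rk}U_t^0$.

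Let $g=\max_t\|\nabla\phi_t(\bar w)\|$. Then $\|w_i-\bar w\|\le ig$, so $U_t^0\le n^3g^2/6$. Using $1+\nu\le2^{J+3}$ and $2^J\le4n$,
\[
\sum_{t\le n}\E\|z_t^K-w_t\|^2\le2^{J+3}n^4e^{-rK}g^2\le(2n)^5e^{-7\Lambda}g^2\le e^{-2\Lambda}g^2 .
\]

\textbf{Gradients.} Level $\ell$ of step $t$ uses at most $2K/2^\ell$ distinct gradients over all sweeps. Level $J$ is always used. Level $\ell<J$ is used with probability $p_\ell\le h(\ell+1)^22^{\ell-J}$. The expected number of gradients of $\phi_t$ is therefore at most $2K2^{-J}(1+hJ^3)$.

\textbf{Rounds.} Request $g_t^k$ in round $1+k+\#\{i<t:\zeta_{i,0}=1\}$. The point $x_t^k$ depends only on gradients $g_i^j$ with $i<t$ and either $j<k$, or $j=k$ and $\zeta_{i,0}=1$. All of these belong to earlier rounds. As $p_0=h2^{-J}$, the expected number of rounds is at most $1+K+hn2^{-J}=O(\Lambda+\sqrt{hn\Lambda})$.

\textbf{Arithmetic.} We must avoid forming all $nK$ vectors $z_t^k$. Let $X_t^k$ be the list of $J+1$ vectors $z_t^k-\bar w$ and $x_t^{[k+1]_\ell}-\bar w$ for $1\le\ell\le J$, with $X_t^0=0$. Note that $[k+1]_1=k$, and that each $[k+1]_\ell$ equals $k$ or $[k]_\ell$. Put $\delta_i^k=G_i^k-G_i^{k-1}$, with $G_i^0=0$. Then there are scalar matrices $A_k$, independent of $t$ and of the losses, such that
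\[
X_t^k=A_k\Big(X_t^{k-1}-\mathbf e_1\sum_{i<t}\delta_i^k\Big),\qquad\text{so}\qquad X_t^k=-\sum_{i<t,\ j\le k}A_k\cdots A_j\mathbf e_1\,\delta_i^j .
\]
Here $\mathbf e_1$ is the first unit vector of $\mathbb R^{J+1}$. The vector $\delta_i^j$ is zero unless $G_i^j$ uses a gradient that $G_i^{j-1}$ does not. So there are no more nonzero $\delta_i^j$ than gradients.

For dyadic intervals $\mathcal I$ of steps and $\mathcal K$ of sweeps, store the sum of $A_{\max\mathcal K}\cdots A_j\mathbf e_1\delta_i^j$ over $\mathcal I\times\mathcal K$, as in a range tree. Each nonzero $\delta_i^j$ enters $O(\ln(2n)\ln K)$ of these sums. Each required $x_t^k$ or $z_t^K$ is a combination of that many sums, all determined by earlier rounds. Each such use costs $O(J)$ vector operations. \hfill$\Box$

\section{Corollary \ref{nonconvex} and Its Proof}
Let $a=\eta\rho\le h$ and $q=1+a$. Use windows of length $n=\min\{T,\lceil\Lambda/a\rceil\}$, with $n=T$ if $a=0$. Then $q^n\le e^{\Lambda+1}$. For a window starting at step $t_0$ from the current estimate $\bar w$, define
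\[
\tilde\phi_j(u)=q^{-2j-1}\Big(\eta f_{t_0+j}(\bar w+q^ju)+\frac a2\|q^ju\|^2\Big).
\]
Its Hessian is $(\eta\nabla^2f_{t_0+j}+aI)/q$, which lies between $0$ and $\min\{1,2h\}I$. Also $\|\nabla\tilde\phi_j(0)\|\le\eta G$. For any sequence $u_j$, the points $\hat w_{t_0+j}=\bar w+q^ju_j$ satisfy
\[
\hat w_{t_0+j+1}-\hat w_{t_0+j}+\eta\nabla f_{t_0+j}(\hat w_{t_0+j})=q^{j+1}\big(u_{j+1}-u_j+\nabla\tilde\phi_j(u_j)\big).
\]
Let $u$ be the output of Theorem~\ref{solver} for the losses $\tilde\phi_j$, started at $0$, with accuracy parameter $2\Lambda+1$. By (\ref{nonexp}), the last bracket is at most twice the largest distance of $u$ from the exact run. So the largest residual in the window has root mean square at most $2q^ne^{-2\Lambda-1}\eta G\le\varepsilon\eta G/T$. Summing squares over the windows proves the accuracy claim.

The gradient count follows from Theorem~\ref{solver}, as does the round count when $n=T$. Otherwise there are at most $2T/n$ windows and $n\ge\Lambda/a$. The number of rounds is then $O(T\Lambda/n+T\sqrt{h\Lambda/n})=O(T\sqrt{ha})$. \hfill$\Box$

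\section{Theorem \ref{main}(a) and Its Proof}
Choose
\[
p=1/Q,\qquad n=\lceil Q^3(\tau+h\tau^2)\rceil,\qquad\Lambda=(2m+4)\ln(2T).
\]
The hypotheses give $16h\le p$, $1/p\le T$, $n\le T$ and $T^{-2}\le\vartheta\le3Q^4\theta$.

\textbf{Error of the solver.} Fix a window and condition on its starting point $\bar w$. Put $e=\|\bar w-w_{t_0}\|$ and $g=\max_{t\in I}\|\nabla\phi_t(\bar w)\|$. Then $g\le\sqrt{V_I}+e+\sqrt{nV_I}$, so $g^2\le8T(V_I+e^2)$. Couple the computed runs $\hat y^j$ with the exact runs $y^j$ by using the same coins $B_t^j$.

Let $\rho_j=\max_t\|y_t^j-\bar w\|$, with $\rho_{-1}=0$. The table $c^j$ has entries of norm at most $g+h\rho_{j-1}$. So the surrogate gradients at $\bar w$ have norm at most $2Tg+\rho_{j-1}$. Hence $\rho_j\le T(2Tg+\rho_{j-1})$, which gives $\rho_j\le(2T)^{j+2}g$.

Let $\delta_j$ be the root mean square of $\max_t\|\hat y_t^j-y_t^j\|$, with $\delta_{-1}=0$. Using the computed table changes the surrogate gradient of step $t$ by a constant vector, of norm at most $(h/p)\|\hat y^{j-1}_t-y^{j-1}_t\|$. By nonexpansiveness, this moves the exact surrogate run by at most $T\delta_{j-1}$ in root mean square. Adding the error from Theorem~\ref{solver},
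\[
\delta_j\le T\delta_{j-1}+e^{-\Lambda}\big(2Tg+(2T)^{j+1}g+\delta_{j-1}\big)\le2T\delta_{j-1}+2e^{-\Lambda}(2T)^{j+1}g .
\]
(In $e^{-\Lambda}$, the letter $e$ is Euler's number.) Thus $\delta_m\le2(m+1)(2T)^{m+1}\exp(-\Lambda)\,g$. Our choice of $\Lambda$ gives
\[
\delta_m^2\le T^{-2m-3}(V_I+e^2)\le T^{-3}(\vartheta^mV_I+e^2).
\]

\textbf{Chaining the windows.} Combine this with Lemma~\ref{window} through $\|u+v\|^2\le(1+1/T)\|u\|^2+(1+T)\|v\|^2$. For every iterate of the window,
\[
\E\|\hat y_t^m-w_t\|^2\le\Big(1+\frac3T\Big)\Big(e^2+\frac9{2p}\vartheta^mV_I\Big).
\]
There are at most $T$ windows and $\sum_IV_I=V$. Hence $\E\|\hat w_t-w_t\|^2\le100\,Q\,\vartheta^mV$ for all $t$.

\textbf{Ticks.} The tables cost $mT$ requests. Note that $(m+1)\Lambda\le4\alpha Q/C$ and $(h/p)\ln^3(2T)\le1$. So the solver makes $O((m+1)pT\Lambda)=O(\alpha T/C)$ requests in expectation. Each window takes in expectation
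\[
m+(m+1)\,O\big(\Lambda+\sqrt{hQn\Lambda}\big)=O(\alpha Q/C)\big(1+\sqrt{hQn}\big)
\]
rounds. There are at most $2T/n$ windows, so the expected number of ticks spent waiting is
\[
O(\alpha T/C)\Big(Q\tau/n+\sqrt{Q^3h\tau^2/n}\Big)=O(\alpha T/C).
\]
For large $C$, the expected number of ticks beyond $mT$ is at most $\alpha T/2$. This number depends only on the coins. Draw all coins in advance, and redraw until it is at most $\alpha T$. This conditions on an event of probability at least $1/2$, so it at most doubles the mean squared error. Finally, $200\,Q(3Q^4\theta)^m\le P^{m+1}\theta^m$. \hfill$\Box$

\section{Hiding a Forest from Derivatives of All Orders}
Both lower bounds use the next lemma. It adapts the random rotation method of \citet{woodworth16} and \citet{woodworth18}.

Let $\beta=h/8$. Let $\mathcal N$ be a finite forest with parent map $\pi$, and give each non-root node a weight $a_v\in[0,1]$. For $x\in\mathbb R^{\mathcal N}$ put $l_v(x)=a_vx_{\pi(v)}-x_v$. Each \emph{label} $z$, from a finite set, has a set $\mathcal R_z$ of roots and a set $\mathcal E_z$ of non-roots, such that $\sum_{v\in\mathcal E_z}l_v(x)^2\le4\|x\|^2$ for all $x$. For a constant $\sigma>0$, the \emph{ideal loss} of label $z$ is
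\[
q_z(x)=-\sigma\sum_{v\in\mathcal R_z}x_v+\frac\beta2\sum_{v\in\mathcal E_z}\max\{l_v(x),0\}^2 .
\]
Given labels $z_0,\dots,z_{T-1}$, let $x(t)$ be the SGD run on the $q_{z_t}$ from $0$, and let $V_0$ be its quadratic variation.

A root $v$ is \emph{discovered} in the first round that queries a label $z$ with $v\in\mathcal R_z$. A non-root $v$ is discovered in the first round, strictly after the discovery of its parent, that queries a label $z$ with $v\in\mathcal E_z$.

\begin{lemma}\label{hide}
For every $\epsilon>0$, $T$ and $N$, there are a dimension $d$ and a random family $(\phi_z)$ of convex $h$-smooth $C^\infty$ functions on $\mathbb R^d$ with the following property. For any label sequence, the SGD run on the $\phi_{z_t}$ from $0$ has $V\le V_0+\epsilon$. Moreover, any algorithm making at most $N$ germ queries satisfies, with probability at least $0.9$,
\[
\|\hat w_T-w_T\|\ge\Big(\sum_{v\text{ never discovered}}x_v(T)^2\Big)^{1/2}-\epsilon .
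\]
\end{lemma}

\textbf{Proof:} Let $(u_v)_{v\in\mathcal N}$ be a uniformly random orthonormal family in $\mathbb R^d$, and evaluate $l_v$ at $x_v=\ip{u_v}{w}$. For a small $\delta>0$, put $\omega(w)=\delta\sqrt{1+\|w\|^2}$. Take a $C^\infty$ function $\chi$ that vanishes on $(-\infty,0]$, with $0\le\chi''\le1$ and $s-\delta\le\chi'(s)\le s$ for $s\ge0$. Define
\[
\phi_z(w)=-\sigma\sum_{v\in\mathcal R_z}\ip{u_v}{w}+\beta\sum_{v\in\mathcal E_z}\chi\big(l_v-\omega(w)\big)+\beta|\mathcal N|\delta\|w\|^2 .
\]
The Hessian of $\chi(l_v-\omega)$ is $\chi''\,\nabla(l_v-\omega)\nabla(l_v-\omega)^\top-\chi'\,\nabla^2\omega$. Here $0\le\chi'\le\sqrt2\|w\|$ and $0\preceq\nabla^2\omega\preceq\delta I/\sqrt{1+\|w\|^2}$. So the last term of $\phi_z$ makes it convex. Since $\|\nabla\omega\|\le\delta$, its Hessian has norm at most $\beta(2+\delta\sqrt{|\mathcal N|})^2+2\beta|\mathcal N|\delta$, which is at most $h$ for small $\delta$.

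The SGD run stays in the span of the $u_v$, and its coordinates depend neither on $d$ nor on the $u_v$. They converge to the ideal run as $\delta\to0$, because the gradients converge locally uniformly.

Consider a modified execution. In each round, a query to label $z$ is answered after deleting from $\phi_z$ the terms $v\in\mathcal E_z$ whose parent was not discovered in an earlier round. These answers depend only on the vectors of nodes discovered by the end of that round. Given the algorithm's coins and the vectors discovered so far, each other $u_v$ is uniform on the unit sphere of their orthogonal complement. So if $w$ is a query or the output, and $v$ was not discovered before $w$ was chosen, the spherical cap bound gives
\[
\Pr\big[\,|\ip{u_v}{w}|\ge\omega(w)/2\,\big]\le2\exp\big(-(d-|\mathcal N|)\delta^2/8\big).
\]
Choose $d$ so that, with probability at least $0.9$, none of these at most $(N+1)|\mathcal N|$ events occurs.

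In that case each deleted term involves two undiscovered nodes, so $l_v-\omega<0$ at the query. The term therefore vanishes near the query. By induction on rounds, the modified and true executions coincide. Let $\Pi$ be the projection onto the span of the vectors never discovered. Then
\[
\|\Pi\hat w_T\|\le\delta\sqrt{|\mathcal N|}\,\big(1+\|w_T\|+\|\hat w_T-w_T\|\big),\qquad\|\hat w_T-w_T\|\ge\|\Pi w_T\|-\|\Pi\hat w_T\| .
\]
There are finitely many label sequences, so a small enough $\delta$ gives both claims. \hfill$\Box$

\section{Theorem \ref{main}(b) and Its Proof}
The scheme uses at most $R=\lceil N/(\tau+1)\rceil$ rounds, and $R+1\le3(m+1)T/\tau$. Put
\[
D=\lceil\log_2T\rceil,\qquad b=\Big\lfloor\frac{\alpha\tau}{12(m+1)^3}\Big\rfloor\ge1,\qquad\kappa=\frac{\alpha}{4(m+1)^2D}.
\]
For each scale $0\le k<D$ put
\[
b_k=2^kb,\qquad\mu_k=\frac1D\min\Big\{\beta,\frac1{2b_k}\Big\}.
\]

\textbf{The instance.} There are $10T^2$ labels, sampled uniformly and independently. With probability at least $0.95$ the $T$ sampled labels are distinct, and we assume this from now on.

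A node is a sequence of between $1$ and $m+1$ pairs (label, scale) with distinct labels. Its parent is obtained by deleting the last pair. The set $\mathcal R_z$ consists of the $D$ roots with label $z$, and $\mathcal E_z$ of the non-roots whose last label is $z$. Let $\sigma=D^{-1/2}$. Let $a_v=\sqrt{\mu_k/\beta}$, where $k$ is the last scale of the parent of $v$.

The terms of $q_z$ form disjoint stars. Each consists of a parent that does not contain $z$ and its $D$ children ending in $z$. Since $Da_v^2\le1$, we get $\sum_{v\in\mathcal E_z}l_v(x)^2\le2\|x\|^2$, so Lemma~\ref{hide} applies.

\textbf{The ideal run.} By induction, all coordinates are nonnegative, and the nodes containing $z_t$ are zero before step $t$. Step $t$ does the following.
\begin{itemize}
\item It sets the $D$ roots with label $z_t$ to $D^{-1/2}$.
\item Let $v$ be a node with at most $m$ pairs and last scale $k$ that does not contain $z_t$. The step sets each child of $v$ ending in $z_t$ to $\sqrt{\beta\mu_k}\,x_v$, and multiplies $x_v$ by $1-D\mu_k$.
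\end{itemize}
Nodes with $m+1$ pairs never change after they are set.

For a node $v$ with at most $m$ pairs, the sum of $D\mu_kx_v(t)^2$ over the steps after it is set is at most its initial squared value. So the initial squared values total $T$ over the roots, and their total shrinks by a factor of at least $\beta$ with each level. Since $D\mu_k\le\beta$, step $t$ has squared length at most $1+2\beta\sum_vD\mu_{k}x_v(t)^2$, the sum being over those nodes. Hence
\[
V_0\le T+\frac{2\beta T}{1-\beta}<2T .
\]

\textbf{Chains.} Call $[ib_k,(i+1)b_k)$ a dyadic interval of scale $k$, and call those of scale $0$ blocks. For times $s<t$ in different blocks, let $I(s,t)$ be the largest dyadic interval that contains $s$ but not $t$. It lies in $[0,T)$, and $t-s<2|I(s,t)|$. Also $I(s',t)=I(s,t)$ for every $s'\in I(s,t)$.

A \emph{$j$-chain} is a sequence of times $t_1<\dots<t_j$ with consecutive members in different blocks. Let $k_i$ be the scale of $I(t_i,t_{i+1})$. The \emph{weight} of the chain is $\prod_{i<j}\mu_{k_i}$.

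An $(m+1)$-chain corresponds to the node with pairs $(z_{t_i},k_i)$, where $k_{m+1}=0$. Different chains give different nodes. Between times $t_i$ and $t_{i+1}$, the ancestor with $i$ pairs keeps at least a fraction $(1-1/(2b_{k_i}))^{2b_{k_i}}\ge1/4$ of its value. Therefore
\begin{equation}\label{mass}
x_v(T)^2\ge\frac1D\Big(\frac\beta{16}\Big)^m\cdot(\text{weight of the chain}).
\end{equation}

\textbf{Many chains are missed.} Fix any execution. Let $r_j(t)\in\{1,\dots,R,\infty\}$ be the $j$-th round in which sample $t$ is queried, with $\infty$ if there is none. The \emph{completion round} of a chain is defined recursively. It is $r_1(t)$ for the chain $(t)$. Appending a time $t$ moves it to the first strictly later round in which $t$ is queried, or to $\infty$. For an $(m+1)$-chain, this is the round in which its node is discovered.

Call a $j$-chain ending at $t$ \emph{late} if its completion round is at least $r_j(t)$. All $1$-chains are late. The key observation is the following.
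\begin{quote}
If a late $j$-chain ends at $s$, if $t>s$ is in another block, and if $r_j(s)\ge r_j(t)$, then appending $t$ gives a late $(j+1)$-chain.
\end{quote}
Indeed, the first $j$ rounds that query $t$ all come too early to extend the chain.

Put $\lambda=\kappa\min\{\beta b,1/2\}/D$, so that $\kappa b_k\mu_k\ge\lambda$ for all $k$. Let $\mathcal G_j$ be the set of times $t$ at which the late $j$-chains ending at $t$ have total weight at least $\lambda^{j-1}$. Then $|\mathcal G_1|=T$. We claim that
\begin{equation}\label{loss}
|\mathcal G_j\setminus\mathcal G_{j+1}|\le\kappa DT+(R+1)b .
\end{equation}
The argument resembles the analysis of monotonicity testers \citep{ergun}.

For each dyadic interval $I\subseteq[0,T)$, mark those $s\in\mathcal G_j\cap I$ for which fewer than $\kappa|I|$ elements $s'\in\mathcal G_j\cap I$ have $r_j(s')\ge r_j(s)$. The interval $I$ marks fewer than $\kappa|I|$ times, as one sees by considering the marked time with the smallest $r_j$. So at most $\kappa DT$ times are marked in all.

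Let $s<t$ be unmarked elements of $\mathcal G_j\setminus\mathcal G_{j+1}$ in different blocks, and suppose that $r_j(s)\ge r_j(t)$. Let $I=I(s,t)$ have scale $k$. Since $s$ is unmarked, at least $\kappa b_k$ elements $s'\in\mathcal G_j\cap I$ have $r_j(s')\ge r_j(t)$. Appending $t$ to their late chains gives late $(j+1)$-chains of total weight at least $\kappa b_k\mu_k\lambda^{j-1}\ge\lambda^j$. This contradicts $t\notin\mathcal G_{j+1}$.

Hence $r_j(s)<r_j(t)$ for every such pair. As $r_j$ takes at most $R+1$ values, the unmarked elements of $\mathcal G_j\setminus\mathcal G_{j+1}$ lie in at most $R+1$ blocks. This proves (\ref{loss}).

\textbf{Conclusion.} By (\ref{loss}) and the choice of $\kappa$ and $b$,
\[
|\mathcal G_{m+1}|\ge T-\frac{\alpha T}{2(m+1)} .
\]
At most $N/(m+1)\le T-\alpha T/(m+1)$ samples are queried in $m+1$ different rounds. So at least $\alpha T/(2(m+1))$ times $t\in\mathcal G_{m+1}$ have $r_{m+1}(t)=\infty$. The late chains ending at these times are never completed. By (\ref{mass}), in every execution,
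\[
\sum_{v\text{ never discovered}}x_v(T)^2\ge\frac{\alpha T}{2(m+1)D}\Big(\frac{\beta\lambda}{16}\Big)^m .
\]
Since $b\ge\alpha\tau/(24(m+1)^3)$, we have $\beta\lambda/16\ge c\,\alpha^2\theta/((m+1)^5D^2)$ for an absolute constant $c>0$. For large $C$ this is at least $\theta/P$.

Apply Lemma~\ref{hide} with a small $\epsilon$. With probability at least $0.85$,
\[
\frac{\|\hat w_T-w_T\|^2}{V}\ge\frac{\alpha}{8(m+1)D}\Big(\frac\theta P\Big)^m\ge2P^{-(m+1)}\theta^m .
\]
By averaging, the same holds for some fixed family $(\phi_z)$. The losses are then i.i.d.\ uniform draws from this family, and (b) follows. \hfill$\Box$

\section{Theorem \ref{main}(c) and Its Proof}
Let $R=\lceil N/(\tau+1)\rceil$ and $n=2R$, so that $n^2\le\beta T/2$. Apply Lemma~\ref{hide} with a single label, the path $1,\dots,n$ rooted at $1$, and $\sigma=a_v=1$. The nodes $i>R$ are never discovered.

For $1\le i<n$ put $y_i=\beta(x_i-x_{i+1})$, and put $y_0=1$ and $y_n=0$. As long as all $y_i\ge0$, an ideal step adds $y_{i-1}-y_i$ to $x_i$. It therefore replaces $y_i$ by $(1-2\beta)y_i+\beta y_{i-1}+\beta y_{i+1}$ for $1\le i<n$. By induction, $0\le y_i\le1$ at all times.

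Each step adds $1$ to $\sum_ix_i$. Hence $x_i(T)\ge T/n-n/\beta\ge T/(2n)$ for every $i$. The undiscovered nodes thus carry squared mass at least $T^2/(16R)\ge T^{3/2}/2$.

All steps apply the same nonexpansive map, and the first has length $1$, so $V_0\le T$. Lemma~\ref{hide} with a small $\epsilon$ now gives $\Err(N,\tau)\ge\sqrt T/4$. All losses in this instance are equal, so they are trivially i.i.d. \hfill$\Box$

\end{document}
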